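# The rank of causal Wiener filters in graphs of dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a network of linear dynamical systems, d-separation of $X$ and $Y$ by $Z$ guarantees that $Y$ is not needed to estimate $X$ once $Z$ is known. We ask how many scalar signals must be extracted from $Y$ to reproduce the optimal causal estimate of $X$ when separation fails. This number is the rank of a block of the causal Wiener filter. Ranks of non-causal filters are governed by trek separation, and we show that causal filters obey a different rule. We consider causally well-posed networks, possibly with loops, driven by uncorrelated noises with positive rational spectra. The rank is at most the size $\kappa$ of a minimum vertex cut in an explicit auxiliary graph, and the same bound holds for every fixed-lag smoother. The bound is attained on an open dense set of networks, whatever minimum delays are prescribed on the links. It is also attained by almost every network of any fixed order $p\ge1$ in the connected parameter region containing the networks without links. There are graphs with arbitrarily large $\kappa$ on which the non-causal rank is at most one.

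**Keywords:** Graphical models, d-separation, trek separation, Wiener filtering

## 1. INTRODUCTION

A graphical model is useful when properties of estimators can be read from the graph without knowing the parameters. The basic example is d-separation (Pearl, 1988), which describes the vanishing partial correlations of static linear models, including models with cycles (see Spirtes (1995); Koster (1999)). Materassi and Salapaka (2014) carried this notion to networks of stochastic processes. They showed that d-separation makes a block of the non-causal Wiener filter vanish. They obtained the same conclusion for the causal filter when two subnetworks are causally invertible (their Theorem 9). The later treatment in Materassi and Salapaka (2020) assumes causal invertibility of every subnetwork.

A block that does not vanish may still have low rank. If the processes $Y$ are measured at one site, and $X$ is estimated at a second site that measures $Z$, this rank is the number of channels needed between the two. For static models, generic ranks are given by trek separation (see Sullivant et al. (2010); Draisma et al. (2013)). Reiter et al. (2024) extended that criterion to spectral densities of structural vector autoregressions, and hence to their non-causal Wiener filters. Ranks of the transfer matrices of a network are likewise given by minimum cuts (see van der Woude (1991); Hendrickx et al. (2019)). All these results concern matrices computed one frequency at a time. The causal Wiener filter involves a spectral factorization and a causal truncation, which couple all frequencies. To our knowledge, its graphical theory has so far concerned only zero patterns.

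Since the causal and non-causal filters share the criterion for rank zero, one might expect them to share the criterion for every rank. This article shows that they do not, and determines the generic causal rank. A causal estimator can be organized in two stages. The first simulates the hidden nodes from the measurements and forms residuals. The second corrects the simulation using those residuals. Bottlenecks in the first stage constrain the rank. We prove that the second stage generically imposes no rank constraint beyond its zero pattern. The result is a min-cut formula, given in Theorems 9 and 10, which is the same for all finite smoothing lags. The case of rank zero recovers the causal separation theorem with no invertibility assumption on subnetworks.

### NOTATION

- $\lambda$: the unit delay, used as the variable of all transfer functions
- $\mathcal F^+$: real-rational functions of $\lambda$ with no poles in $|\lambda|\le1$, called causal
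- $F^*(\lambda):=F(1/\lambda)^T$
- $\{F\}_+$: the terms with non-negative powers in the expansion of $F$ on $|\lambda|=1$; $\{F\}_-:=F-\{F\}_+$
- $F_{IJ}$: the submatrix with rows $I$ and columns $J$
- $E_{ij}$: the matrix with a one in position $(i,j)$ and zeros elsewhere
- $\Phi_{IJ}$: cross-spectral density; $\Phi_I:=\Phi_{II}$
- rank of a transfer matrix: its rank over the rational functions

## 2. INTRODUCTORY CONCEPTS AND DEFINITIONS

Section 2.1 defines the graphical quantity $\kappa$. Section 2.2 describes the networks, and Section 2.3 the estimators.

### 2.1 Separation on directed graphs

Let $G$ be a directed graph on a finite set $V$, without self-loops but possibly with cycles. A *chain* is a directed path. The set $an(I)$ consists of $I$ and all nodes with a chain into $I$. The *moral graph* $G^m(I)$ is the undirected graph on $an(I)$ in which two nodes are adjacent if one is a parent of the other, or if they share a child in $an(I)$.

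Throughout, $X,Y,Z$ are disjoint subsets of $V$, with $X$ and $Y$ non-empty. The nodes in $O:=Y\cup Z$ are *observed*. Those in $U:=V\setminus O$, which include $X$, are *hidden*.

We use d-separation in its moral form (Lauritzen et al., 1990; Spirtes, 1995). Thus $\mathcal I_G(X,Z,Y)$ means that every path from $X$ to $Y$ in $G^m(X\cup O)$ meets $Z$.

**Definition 1.** (Sensors). For $x\in X$, let $K_x$ be the connected component of $x$ in the graph obtained from $G^m(O\cup\{x\})$ by deleting $O$. The *sensors* of $x$ are the observed nodes with a parent in $K_x$, and they form the set $C_x$. We write $\mathcal P$ for the space of real $X\times O$ matrices whose $(x,o)$ entry is zero whenever $o\notin C_x$.

**Definition 2.** (Filter graph). The nodes of the *filter graph* are those of $Y\cup U$, a residual node $r_o$ for each $o\in O$, and an output node $\hat x$ for each $x\in X$. Its edges are

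1. $v\to u$, for every edge $v\to u$ of $G$ with $v\in Y\cup U$ and $u\in U$;
2. $v\to r_o$, for every edge $v\to o$ of $G$ with $v\in Y\cup U$ and $o\in O$;
3. $y\to r_y$ for $y\in Y$, and $x\to\hat x$ for $x\in X$;
4. $r_o\to\hat x$, for $x\in X$ and $o\in C_x$.

**Definition 3.** (Causal separation number). The number $\kappa=\kappa(X,Z,Y)$ is the least size of a set of nodes meeting every chain from $Y$ to the output nodes in the filter graph. The set may contain endpoints of the chains.

By Menger's theorem, $\kappa$ is also the largest number of vertex-disjoint such chains, so it can be found by one maximum flow computation. We will use the following known fact.

**Proposition 1.** (van der Woude, 1991; Hendrickx et al., 2019). Let $\Lambda$ be a matrix of real edge weights on a directed graph, with $I-\Lambda$ invertible. The block of $(I-\Lambda)^{-1}$ mapping inputs at a node set $J_1$ to outputs at a node set $J_2$ has rank at most the least size of a set meeting all chains from $J_1$ to $J_2$. Equality holds outside a proper algebraic set of weights.

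### 2.2 Generative class of models: causal Linear Dynamic Graphs

Each node is identified with a scalar process, and each set of nodes with a vector process.

**Definition 4.** (Causal LDG). A *causal Linear Dynamic Graph* on $G$ is a system $V=e+HV$ such that

- $H$ is causal, and $H_{vu}=0$ unless $u\to v$ is an edge of $G$;
- $A:=I-H$ has a causal inverse;
- $e$ is zero-mean and wide-sense stationary, and $\Phi_e$ is diagonal, rational, finite and positive on the unit circle.

These are the causally well-posed LDGs of Materassi and Salapaka (2014) with non-degenerate noise. Nothing is assumed about the principal submatrices of $A$. A causal LDG is *static* if $H$ and $\Phi_e$ are constant.

**Proposition 2.** (Spirtes, 1995, Theorem 3). Two nodes have zero partial covariance given a set of other nodes in every static model on a directed graph if and only if that set d-separates them.

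To discuss genericity, fix any minimum delay $k_{vu}\ge0$ for each edge. For instance, $k_{vu}\equiv1$ describes strictly causal links.

**Definition 5.** (Model classes). The class $\mathcal M$ consists of the causal LDGs on $G$ with $H_{vu}\in\lambda^{k_{vu}}\mathcal F^+$. It carries the topology of uniform convergence of $(H,\Phi_e)$ on the unit circle. A member has *order at most $p$* if
$$H_{vu}=\lambda^{k_{vu}}\frac{b_{vu}}{q_{vu}},\qquad \Phi_{e_v}=\sigma_v\frac{n_vn_v^*}{q_vq_v^*},\qquad\sigma_v>0,$$
where all polynomials have degree at most $p$, and $q_{vu},n_v,q_v$ have constant term one and no zeros in $|\lambda|\le1$. The admissible coefficients form an open subset of a Euclidean space. We denote by $\Theta_p$ its connected component containing the networks with all $b_{vu}=0$.

Scaling the numerators shows that $\Theta_p$ contains every such network for which $H(\lambda)$ has spectral radius less than one on $|\lambda|\le1$. In particular, $\Theta_p$ is the whole parameter set when $G$ is acyclic.

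### 2.3 Wiener filtering

Write $\Phi_O=\Psi\Psi^*$ with $\Psi$ and $\Psi^{-1}$ causal. For $T\in\mathcal F^+$, the causal Wiener filter estimating $Tx$ from $O$ is the unique causal row $W_x$ satisfying
$$\{W_x\Phi_O\}_+=\{T\Phi_{xO}\}_+,\tag{1}$$
namely (Kailath et al., 2000)
$$W_x=\{T\Phi_{xO}\Psi^{-*}\}_+\Psi^{-1}.\tag{2}$$

**Definition 6.** For an integer $\ell\ge0$, let $W^\ell=(W^\ell_{XY}\;\,W^\ell_{XZ})$ have the rows (2) with $T=\lambda^\ell$ and $x\in X$. The non-causal filter is $W^\infty:=\Phi_{XO}\Phi_O^{-1}$.

Thus $W^\ell$ estimates $X(t-\ell)$ from the observations up to time $t$. Causal Wiener separation of $X$ from $Y$ given $Z$ is the statement $W^0_{XY}=0$.

**Lemma 3.** For fixed $T$ and $\lambda_0\in(0,1)$, the value $W_x(\lambda_0)$ is continuous in $(H,\Phi_e)$. It is real-analytic in any real parameters on which $(H,\Phi_e)$ depends analytically in the uniform norm.

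**Proof.** The spectrum $A^{-1}\Phi_eA^{-*}$ has these properties. The map $W\mapsto\{W\Phi_O\}_+$ is a bounded positive definite operator on the Hardy space $H^2$. Operator inversion is analytic, so the solution of (1) has these properties in $H^2$. Evaluation at $\lambda_0$ is a bounded functional on $H^2$. □

## 3. PRELIMINARY RESULTS

This section contains five lemmas. The first two give the upper bound on the rank, and the other three show that it is attained.

Let $Q:=(A^{-1})_{OO}$. Whenever $A_{UU}$ is invertible, let
$$N:=-A_{UU}^{-1}A_{UO},\qquad S:=A_{OO}-A_{OU}A_{UU}^{-1}A_{UO}.$$
Block inversion gives $S=Q^{-1}$ and $(A^{-1})_{UO}=NQ$. The matrix $N$ simulates the hidden nodes from the observed ones, and $S$ forms the residuals.

The first lemma shows that only the residuals of the sensors of $x$ are used to correct the simulation of $x$. It extends the formula for one hidden node in Materassi and Salapaka (2012). Describing estimators by a linear equation over $\mathcal F^+$ is in the spirit of the factorization approach (Vidyasagar, 1985).

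**Lemma 4.** In a causal LDG, let $W_x$ be given by (2), and define
$$\Gamma_x:=W_xQ-T(A^{-1})_{xO}.\tag{3}$$
Then $\Gamma_{xo}=0$ for $o\notin C_x$. If $A_{UU}$ is invertible as a rational matrix, then
$$W_x=TN_{xO}+\Gamma_xS.\tag{4}$$

**Proof.** The estimation error is $Le$, where $L:=T(A^{-1})_{xV}-W_x(A^{-1})_{OV}$. This row is causal, its entries on $O$ are $-\Gamma_x$, and
$$LA_{VU}=T\mathbf 1_x,\tag{5}$$
where $\mathbf 1_x$ is the unit row at $x$. Conversely, if a causal row $L'$ solves (5), then $L'e=L'AV=Tx+L'A_{VO}O$ is the error of a causal estimator. Hence $L$ minimizes $\sum_v\operatorname{Var}(L_ve_v)$ among the causal solutions of (5).

Let $V_x:=an(O\cup\{x\})$. Since $A$ is block triangular, the rows of $A^{-1}$ indexed by $V_x$ vanish outside $V_x$, and so does $L$. Let $R$ consist of the nodes of $V_x$ that lie in $K_x$ or have a parent in $K_x$. For $v\in V_x$ and $u\in U$ with $A_{vu}\ne0$, we claim that
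$$v\in R\iff u\in K_x.$$
Indeed, $u$ is $v$ or a parent of $v$, so $u\in V_x$. If $u\in K_x$, then $v\in R$ by definition. If $v\in R$, then $u$ is equal or adjacent in the moral graph to a node of $K_x$. Since $u$ is hidden, it belongs to $K_x$.

Let $L'$ agree with $L$ on $R$ and vanish elsewhere. By the claim, $L'A_{VU}$ agrees with $LA_{VU}$ on $K_x$ and vanishes on $U\setminus K_x$. Since $x\in K_x$, the row $L'$ solves (5). Minimality and positivity of $\Phi_e$ force $L=L'$. As $R\cap O=C_x$, the first assertion follows. Multiplying (3) by $S$ gives (4). □

The next lemma identifies (4) with a transfer matrix of the filter graph.

**Lemma 5.** Let $H$ be a matrix of real edge weights on $G$ with $A_{UU}$ invertible. For every real diagonal $T$ and every $\Gamma\in\mathcal P$,
$$\operatorname{rank}(TN_{XY}+\Gamma S_{OY})\le\kappa .$$
For $T=I$, equality holds outside a proper algebraic set of pairs $(H,\Gamma)$.

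**Proof.** We have
$$N_{UY}=(I-H_{UU})^{-1}H_{UY},\qquad S_{OY}=I_{OY}-H_{OY}-H_{OU}N_{UY}.$$
Give the edges $v\to u$, $v\to r_o$, $y\to r_y$, $x\to\hat x$ and $r_o\to\hat x$ the weights $H_{uv}$, $-H_{ov}$, $1$, $T_{xx}$ and $\Gamma_{xo}$, respectively. The matrix in the statement is then the transfer matrix from $Y$ to the outputs, and Proposition 1 gives the bound.

Now take non-zero weights on the filter graph for which the rank is $\kappa$. Divide the weights entering each $r_y$ by the weight of $y\to r_y$, and multiply those leaving $r_y$ by the same number. Then divide the weights entering each $\hat x$ by the weight of $x\to\hat x$. The rank is unchanged, and the new weights come from a pair $(H,\Gamma)$ with $T=I$. Hence some minor of size $\kappa$ is a non-zero rational function of $(H,\Gamma)$. □

Lemma 5 does not yet show that $\kappa$ is attained, because the optimal $\Gamma$ is determined by the network. We will move it by changing the colour of the noise at the sensors, starting from a network of the following kind.

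**Definition 7.** Let $\Gamma^\infty:=W^\infty Q-(A^{-1})_{XO}$. A causal LDG is *regular* if

- (a) $A_{UU}(1)$ and $A_{UU}(1/2)$ are invertible;
- (b) $N_{XY}(1/2)+\Gamma S_{OY}(1/2)$ has rank $\kappa$ for some $\Gamma\in\mathcal P$;
- (c) $\Gamma^\infty_{xo}(1)\ne0$ for all $x\in X$ and $o\in C_x$.

**Lemma 6.** Add $c_{vu}\lambda^{k_{vu}}$ to each link of an LDG in $\mathcal M$. For almost all sufficiently small $c$, the result is a regular member of $\mathcal M$.

**Proof.** Small changes keep $\det A$ free of zeros in $|\lambda|\le1$. The maps $c\mapsto H(1)$ and $c\mapsto H(1/2)$ are affine bijections onto the space of edge weights. Thus (a) holds for almost all $c$, and so does (b), by Lemma 5.

For (c), consider the static model with weights $H(1)$ and noise covariance $\Phi_e(1)$. The number $-\Gamma^\infty_{xo}(1)$ is the coefficient of $e_o$ in the residual of the regression of $x$ on $O$. It is rational in the weights, so it suffices to show that it is not identically zero.

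Add to $G$ a new node $o'$ whose only edge is $o'\to o$. In the moral graph, $o'$ is adjacent to a parent of $o$ in $K_x$. Hence $O$ does not d-separate $x$ from $o'$. By Proposition 2, their partial covariance given $O$ is non-zero in some static model. Absorbing the contribution of $o'$ into $e_o$ gives a static model on $G$. The partial covariance is a multiple of the coefficient of $e_o$ in that model, so this coefficient is non-zero. Rescaling the nodes changes the noise covariance to $\Phi_e(1)$, preserves the graph, and keeps the coefficient non-zero. □

For the rest of this section, fix a regular LDG and a lag $\ell$. For numbers $\alpha_x,a\in(0,1)$, put
$$T_x:=\frac{\lambda^\ell}{1-\alpha_x\lambda},\qquad\varphi_a:=\frac1{(1-a\lambda)(1-a/\lambda)}.$$
Add $\varepsilon D$ to the noise spectrum of the observed nodes, where $D$ is diagonal and $\varepsilon$ is small. Let $W^{(\varepsilon)}$ and $\Gamma^{(\varepsilon)}$ have the rows (2) and (3) for the targets $T_xx$ in this perturbed network. For $D=\varphi_aE_{oo}$, define
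$$J_o(a):=\frac{\partial\Gamma^{(\varepsilon)}(1/2)}{\partial\varepsilon}\Big|_{\varepsilon=0}.$$
Finally, using the unperturbed network, let
$$B:=\Psi^{-1}Q,\qquad\Xi(\lambda):=B^*(\lambda)B(1/2).$$
Since $\det Q=\det A_{UU}/\det A$, condition (a) makes $\Xi(1)$ invertible.

The following lemma is the key step. When the pole of one sensor noise is matched to the pole of one target, a single row of $J_o$ dominates.

**Lemma 7.** There is $\rho\in(1/2,1)$ with the following property. If the $\alpha_x\in(\rho,1)$ are distinct, then $J_o(a)$ agrees, for all but finitely many $a\in(0,1)$, with a rational function of $a$ taking values in $\mathcal P$. For $o\in C_x$, this function satisfies
$$\lim_{a\to1/\alpha_x}(1-\alpha_xa)J_o(a)=\gamma_{xo}\,E_{xo}\,\Xi(1/\alpha_x)\tag{6}$$
with $\gamma_{xo}\ne0$. Moreover, $\Delta\mapsto\Delta\,\Xi(1)$ is a bijection of $\mathcal P$.

**Proof.** Write $\Gamma=\Gamma^{(0)}$, and use a dot for the derivative at $\varepsilon=0$. The perturbation adds $\varepsilon QDQ^*$ to $\Phi_O$ and $\varepsilon(A^{-1})_{xO}DQ^*$ to $\Phi_{xO}$. Differentiating (1) gives $\{\dot W_x\Phi_O\}_+=-\{\Gamma_xDQ^*\}_+$. Solving as in (2), we obtain
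$$\dot\Gamma_x=\dot W_xQ=-\{\Gamma_xDB^*\}_+B.\tag{7}$$

Choose $\rho$ so that $A^{-1}$, $\Phi_{XO}$, $\Psi^{-1}$, $\Psi^{-*}$ and $B^*$ have no poles in the annulus $\rho<|\lambda|<1/\rho$. Require also that the entries of $\Gamma^\infty$ in (c) have no zeros in $[1,1/\rho)$. From (2) and (3),
$$\Gamma_x=T_x\Gamma^\infty_x-\{T_x\Phi_{xO}\Psi^{-*}\}_-B .$$
The poles of $\{F\}_-$ are the poles of $F$ inside the unit disc. So the only possible pole of $\Gamma_x$ in the annulus is $1/\alpha_x$, and
$$\lim_{\lambda\to1/\alpha_x}(1-\alpha_x\lambda)\Gamma_x(\lambda)=\alpha_x^{-\ell}\,\Gamma^\infty_x(1/\alpha_x).\tag{8}$$

Let $g$ be $\Gamma_{xo}$ times row $o$ of $B^*$. By (7), row $x$ of $J_o(a)$ is $-\{g\varphi_a\}_+(1/2)\,B(1/2)$. For $a\in(0,1)$ different from $1/2$ and from the poles of $g$, the residue theorem gives
$$\{g\varphi_a\}_+(1/2)=\frac1{2\pi i}\oint_{|\lambda|=1}\frac{g(\lambda)\varphi_a(\lambda)}{\lambda-1/2}\,d\lambda=\frac{a\,g(a)}{(1-a^2)(a-1/2)}+h(a).\tag{9}$$
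Here $h$ collects the residues at $1/2$ and at the poles of $g$ in the disc. All these points $\mu$ satisfy $|\mu|\le\rho$. The function $h$ is a linear combination of values and $\lambda$-derivatives of $\varphi_a$ at them. It is therefore rational in $a$, with poles only among the $\mu$ and $1/\mu$. In particular, it has no pole in $(1,1/\rho)$.

Thus $J_o$ is rational, and it takes values in $\mathcal P$ by Lemma 4. Since the $\alpha_x$ are distinct, only row $x$ can have a pole at $1/\alpha_x$. Equations (8) and (9) yield (6), with
$$\gamma_{xo}=-\frac{a^{\ell+1}\,\Gamma^\infty_{xo}(a)}{(1-a^2)(a-1/2)}\bigg|_{a=1/\alpha_x}\ne0 .$$

By (6), $E_{xo}\Xi(1/\alpha_x)\in\mathcal P$ for $o\in C_x$. Letting $\alpha_x\to1$ shows that right multiplication by $\Xi(1)$ maps $\mathcal P$ into itself. This map is injective, hence bijective. □

The last lemma shows that one pole per target and one pole per sensor suffice to reach rank $\kappa$.

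**Lemma 8.** There are $\alpha_x,a_o\in(0,1)$ and real $t_o$ such that, for $D=\sum_ot_o\varphi_{a_o}E_{oo}$ and all sufficiently small $\varepsilon>0$, the matrix $W^{(\varepsilon)}_{XY}(1/2)$ has rank at least $\kappa$.

**Proof.** Assume $\kappa>0$. In this proof $W^{(\varepsilon)}$, $\Gamma^{(\varepsilon)}$, $N$, $S$ and $T:=\operatorname{diag}(T_x)$ are evaluated at $\lambda=1/2$. Choose rows and columns giving a non-zero minor of size $\kappa$ in (b). For distinct $\alpha_x\in(\rho,1)$, let $f_\alpha(\Delta)$ be the corresponding minor of
$$W^{(0)}_{XY}+\Delta\,\Xi(1)S_{OY},\qquad\Delta\in\mathcal P .$$
By Lemmas 4 and 7, this matrix ranges over all $T(N_{XY}+\Gamma S_{OY})$ with $\Gamma\in\mathcal P$. Since $T$ is invertible and diagonal, $f_\alpha$ is a non-zero polynomial. Each column of $\Delta$ enters the matrix multiplied by one fixed row vector, so $f_\alpha$ is affine in that column. Consequently, the factors of any monomial of $f_\alpha$ come from distinct columns.

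Let $P_\alpha$ be the non-zero homogeneous part of $f_\alpha$ of lowest degree, scaled so that its coefficient vector has norm one. Take a sequence of vectors $\alpha$ with distinct entries tending to $(1,\dots,1)$. Along a subsequence, $P_\alpha$ has a constant degree $m$ and converges to a non-zero polynomial $P$. If $m=0$, take all $t_o=0$ and we are done.

Otherwise choose a monomial $\prod_{i=1}^m\Delta_{x_io_i}$ of $P$. The $o_i$ are distinct, and $o_i\in C_{x_i}$. The value $P(\sum_iE_{x_io_i})$ is the coefficient of this monomial, so it is non-zero. By continuity, we can fix $\alpha$ in the subsequence such that
$$P_\alpha\Big(\sum_{i=1}^mE_{x_io_i}\,\Xi(1/\alpha_{x_i})\,\Xi(1)^{-1}\Big)\ne0.\tag{10}$$

Put $t_{o_i}:=(1-\alpha_{x_i}a_{o_i})/\gamma_{x_io_i}$, set the other $t_o$ to zero, and let
$$\Delta_1:=\sum_{i=1}^mt_{o_i}J_{o_i}(a_{o_i})\,\Xi(1)^{-1}.$$
Then $P_\alpha(\Delta_1)$ is a rational function of $(a_{o_1},\dots,a_{o_m})$. By (6), it tends to the value in (10) as all $a_{o_i}\to1/\alpha_{x_i}$. This limit lies outside the stable range and serves only to show that the function is not identically zero. We can therefore choose the $a_{o_i}$ in $(0,1)$, away from the exceptional values of Lemma 7, so that $P_\alpha(\Delta_1)\ne0$.

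The derivative (7) is linear in $D$. By Lemmas 3, 4 and 7,
$$(\Gamma^{(\varepsilon)}-\Gamma^{(0)})\,\Xi(1)^{-1}=\varepsilon\Delta_1+O(\varepsilon^2)\in\mathcal P .$$
By (4), the chosen minor of $W^{(\varepsilon)}_{XY}$ is
$$f_\alpha\big(\varepsilon\Delta_1+O(\varepsilon^2)\big)=c\,\varepsilon^mP_\alpha(\Delta_1)+O(\varepsilon^{m+1})$$
with $c\ne0$. It is non-zero for small $\varepsilon>0$. □

## 4. MAIN RESULTS

The first theorem holds for every causal LDG, including those whose hidden part is unstable on its own.

**Theorem 9.** In every causal LDG on $G$, and for every finite $\ell\ge0$,
$$\operatorname{rank}W^\ell_{XY}\le\kappa(X,Z,Y).$$

**Proof.** Suppose first that $A_{UU}$ is invertible as a rational matrix. By Lemma 4, $W^\ell_{XY}=\lambda^\ell N_{XY}+\Gamma S_{OY}$, with $\Gamma(\lambda)\in\mathcal P$ for $\lambda\in(0,1)$. By Lemma 5, every minor of size $\kappa+1$ vanishes at all but finitely many points of $(0,1)$, and hence identically.

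In general, replace $H$ by $sH$. For $s$ near one this gives a causal LDG. The polynomial $s\mapsto\det(I-sH_{UU}(1/2))$ equals one at zero, so the first case applies for all but finitely many such $s$. Let $s\to1$ and use Lemma 3. □

The second theorem shows that the bound is exact, already for first-order dynamics.

**Theorem 10.** Fix any minimum delays on the edges of $G$.

1. For every finite $\ell\ge0$, the LDGs with $\operatorname{rank}W^\ell_{XY}=\kappa(X,Z,Y)$ form an open and dense subset of $\mathcal M$.
2. For every $p\ge1$, Lebesgue almost every LDG in $\Theta_p$ satisfies this equality for all finite $\ell\ge0$ simultaneously.

**Proof.** Fix $\ell$ and a regular LDG in $\mathcal M$. Perturb its noise as in Lemma 8. Then replace each node $v$ by $\tau_vv$, where $\tau_x:=1/(1-\alpha_x\lambda)$ for $x\in X$ and $\tau_v:=1$ otherwise. The new links and noises are
$$H'_{vu}=\tau_vH_{vu}\tau_u^{-1},\qquad e'_v=\tau_ve_v.\tag{11}$$
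Each $\tau_v$ is causal with a causal inverse, so the new network lies in $\mathcal M$. The replacement leaves the observed processes unchanged, so the lag-$\ell$ filter of the new network is $W^{(\varepsilon)}$. Hence a minor of size $\kappa$ of its block $W^\ell_{XY}(1/2)$ is non-zero.

For part 1, openness follows from Lemma 3 and Theorem 9. For density, Lemma 6 allows us to start from a regular LDG. In the construction above, replace $(\alpha,\varepsilon)$ by $(s\alpha,s\varepsilon)$ with $0\le s\le1$. This is an analytic path in $\mathcal M$ starting at the given network. The minor is analytic in $s$ and non-zero at $s=1$. It is therefore non-zero for arbitrarily small $s>0$.

For part 2, start from unit white noises and links $c_{vu}\lambda^{k_{vu}}$ with $\sum|c_{vu}|<1$. By Lemma 6, we can choose this network regular. The links (11) then have order at most one. Every new noise spectrum is $1$, $\tau_x\tau_x^*$ or $1+\varepsilon t_o\varphi_{a_o}$, and these also have order at most one. Scaling the $c_{vu}$ to zero shows that the constructed network belongs to $\Theta_p$. Thus the minor is a non-zero real-analytic function on the connected open set $\Theta_p$, and its zero set has measure zero. Take the countable union over $\ell$ and apply Theorem 9. □

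The case $\kappa=0$ gives a sharp form of the causal separation theorem.

**Corollary 11.** We have $\kappa(X,Z,Y)=0$ if and only if $\mathcal I_G(X,Z,Y)$. In particular, d-separation implies $W^\ell_{XY}=0$ for every causal LDG and every finite $\ell\ge0$.

**Proof.** Suppose the filter graph has a chain from $y$ to $\hat x$. If its last edge is $x\to\hat x$, then $G$ has a chain from $y$ to $x$ avoiding $Z$.

Otherwise the last edge is $r_o\to\hat x$, and $o$ has a parent $u\in K_x$. Either $y=o$, or $G$ has a chain from $y$ to a parent of $o$ all of whose later nodes are hidden. That parent is equal or adjacent to $u$ in $G^m(X\cup O)$. In each case the moral graph has a path from $y$ to $x$ avoiding $Z$, so d-separation fails.

Conversely, if $\kappa=0$, Theorem 9 gives $W^0_{XY}=0$ in every static model. All partial covariances between $X$ and $Y$ given $Z$ then vanish, and Proposition 2 gives d-separation. □

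Finally, we justify the interpretation of the rank as a number of channels.

**Corollary 12.** In a causal LDG, suppose that a sender transmits the $m$ scalar signals $FY$, and a receiver outputs $F_1FY+F_2Z$. The least $m$ for which causal $F,F_1,F_2$ reproduce the optimal lag-$\ell$ estimate of $X$ is $\operatorname{rank}W^\ell_{XY}$. Thus $\kappa$ channels always suffice, and they are necessary for the generic networks of Theorem 10.

**Proof.** Since $\Phi_O>0$, the output equals $W^\ell O$ exactly when $F_1F=W^\ell_{XY}$ and $F_2=W^\ell_{XZ}$. So $m$ is at least the rank. The ring $\mathcal F^+$ is a principal ideal domain (Vidyasagar, 1985), and the Smith form gives a causal factorization whose inner dimension is the rank. □

## 5. APPLICATIONS AND EXAMPLES

In each example $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$, and $h$ is the only node outside $X\cup Y\cup Z$. No node of $X$ is adjacent to, or shares a child with, a node of $Y$. Hence the $(X,Y)$ block of $\Phi_V^{-1}=A^*\Phi_e^{-1}A$ is zero. Eliminating $h$ by a Schur complement changes this block by rank at most one. The matrix $W^\infty_{XY}$ is the resulting block times an invertible matrix, so **the non-causal rank is at most one in all the examples**.

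### 5.1 A common source

Let $Z=\emptyset$, with edges $h\to x_i$ and $h\to y_i$ for all $i$. Every node of $Y$ is a sensor of every $x_i$. The chains $y_i\to r_{y_i}\to\hat x_i$ are disjoint, so $\kappa=n$. Although $X$ and $Y$ are related through one scalar process, generically no compression of $Y$ preserves the optimal estimate at any finite lag.

For a hand check, take $n=2$ and unit white noises. Let the links from $h$ to $x_1,y_1$ be $1$, and those to $x_2,y_2$ be $\lambda$. Then
$$W^0=\begin{pmatrix}1/2&0\\ \lambda/3&1/3\end{pmatrix},\qquad W^\infty=\frac13\begin{pmatrix}1&\lambda^{-1}\\ \lambda&1\end{pmatrix},$$
which have ranks two and one.

More generally, suppose that no node of $Y$ has children. Then $\kappa$ is the size of a maximum matching between the nodes of $X$ and their sensors in $Y$. For such passive measurements, the generic rank is determined by the zero pattern alone.

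### 5.2 A relay inside feedback loops

Let $Z=\{z_1,\dots,z_n\}$, with edges $y_i\to h$, $h\to z_i$, $z_i\to y_i$ and $x_i\to z_i$ for all $i$. To estimate $X$, the sensors are the nodes of $Z$, and every chain from $Y$ to an output passes through $h$. Thus $\kappa(X,Z,Y)=1$, and one channel suffices for all causal LDGs on this graph.

Now exchange the roles of $X$ and $Y$. The chains $x_i\to r_{z_i}\to\hat y_i$ are disjoint, so $\kappa(Y,Z,X)=n$. Unlike d-separation and trek separation, the causal separation number is not symmetric.

### 5.3 Orienting a hidden bottleneck

Let $Z=\emptyset$, and include the edges $x_i\to x_j$ and $y_i\to y_j$ for $i<j$. Join $h$ to all the other nodes in one of three ways.

| Edges at $h$ | $\kappa(X,\emptyset,Y)$ | $\kappa(Y,\emptyset,X)$ |
|---|---|---|
| $Y\to h\to X$ | $1$ | $n$ |
| $Y\leftarrow h\to X$ | $n$ | $n$ |
| $Y\leftarrow h\leftarrow X$ | $n$ | $1$ |

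The entries equal to one come from the cut $\{h\}$, since the targets then have no sensors. The others follow as in Section 5.1. The three graphs are acyclic, have the same skeleton, and have no collider with non-adjacent parents. They therefore have the same d-separations. For $n\ge2$, the generic ranks of the two causal filters distinguish them without observing $h$.

## 6. CONCLUSIONS

The generic rank of a block of the causal Wiener filter is a minimum cut in the filter graph, and the same holds at every finite smoothing lag. This cut vanishes exactly under d-separation, but it can exceed the non-causal rank by any amount. First-order dynamics suffice to attain it.

The almost-everywhere statement at a fixed order is proved on $\Theta_p$. Elsewhere we have proved density with the order allowed to increase. The results concern exact reproduction of the optimal estimate. The loss caused by using fewer than $\kappa$ channels, and the ranks of predictors ($\ell<0$), are left open.
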